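# Generators for Credit Portfolios: the Embedding Problem for the One-Factor Gaussian Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The one-factor Gaussian model behind CreditMetrics and the Basel capital formula gives the joint law of defaults over one year. Risk charges also need this law over days or months. For a single obligor one passes to shorter horizons through a generator of the annual Transition Probability Matrix (TPM). We ask whether the TPM of the whole portfolio has a generator.

We obtain three results. Firstly, a default-only portfolio with common probability of default $p\le 1/2$ and common asset correlation $\rho\in(0,1)$ has exactly one generator, whatever its size, and we give it in closed form. The reason is that minus the logarithm of the Vasicek survival fraction is infinitely divisible. If also $\rho\le1/2$, it is a generalized gamma convolution, which extends Thorin's theorem on the lognormal law. Secondly, on a finite rating scale with at least two non-default ratings, all with distinct parameters, no time-homogeneous Markov model that is consistent across portfolios reproduces the Gaussian default law at all portfolio sizes. This holds however migrations are modelled. Lastly, we find the order of short-horizon tail probabilities under the generator of the first result, and give two continuous time constructions for mixed portfolios.

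## 1 Introduction

A bank's credit risk model usually has two inputs. One is an annual TPM, which gives the migration and default probabilities of a single obligor. The other is a dependence structure, most often the one-factor Gaussian model of [GFB97] and [Vas02]. Both refer to a one-year horizon, whereas liquidity horizons can be three months or ten days.

For the first input, the change of horizon has been studied at length. One looks for a generator $\mathbf Q$ whose exponential equals, or approximates, the TPM, see [IRW01] and [BS05]. Smith and dos Reis [SdR17] develop this approach and stress that a generator makes all horizons agree with each other. They then compute risk charges by combining the estimated generator with the one-factor Gaussian model. That last step raises the same issue again, since agreement between horizons has only been secured for each obligor separately.

**The problem at hand.** The factor model defines an annual TPM for the portfolio, whose states list the status of every obligor. We want to know when this matrix is embeddable, that is, when it is the exponential of a generator. If it is, the annual model is the one-year snapshot of a continuous time Markov chain (CTMC), and other horizons need no further assumption on correlations.

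Earlier work describes what such a chain must look like. Brigo, Mai and Scherer [BMS13] explain why a copula cannot in general be iterated over sub-periods. They prove that the default indicators of all sub-portfolios are time-homogeneous Markov chains exactly when the default times have a Marshall–Olkin law. This excludes a Gaussian copula for the default *times*. It leaves open whether the Gaussian law of the default *indicators at one year* can be matched, and that law is all the annual model prescribes.

For identical obligors, the Lévy-frailty construction of [MS09] and the characterization in [FGS24, Theorem 4.5] reduce the question to the infinite divisibility of one random variable. Here that variable is $-\log\Phi(a+bX)$, with $X$ standard normal. To our knowledge its infinite divisibility has not been established. The closest result is Thorin's theorem on the lognormal law [Tho77], which is a limiting case. For several ratings, consistent chains are described by [Cra14] in terms of products of random matrices.

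**Contribution of this work.**

1. For identical obligors with probability of default (PD) at most $1/2$ and any correlation in $(0,1)$, the default-only portfolio TPM has a unique generator at every size (Theorem 2.5). When the correlation is also at most $1/2$, the model is exactly of CreditRisk+ type, with a possibly continuous family of independent gamma factors. These two industry models have so far been matched approximately, see [Gor00].

2. This fails once there are two or more non-default ratings with pairwise distinct parameters. No consistent family of rating chains has the Gaussian one-year default law, even if its migrations may be chosen freely (Theorem 3.3). Without migrations no consistency assumption is needed: a portfolio with enough obligors from two different classes has no generator at all (Corollary 3.4).

3. Under the generator of item 1, the probability that a large portfolio loses more than a fixed fraction by time $t$ is of order $t$ as $t\downarrow0$. Rescaling the PD and keeping the correlation $\rho$ gives $t^{1/\rho+o(1)}$ instead. For mixed default-only portfolios, one can keep the Markov property and the exact law of each class if all PDs are at most $1/2$. Alternatively, one can keep the exact joint law by giving each obligor a hidden speed (Section 4).

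**Remark 1.1** (Range of parameters). The corporate correlations in the Basel formula lie between $0.12$ and $0.24$. Both parts of item 1 therefore apply to any such class with annual PD at most $50\%$. We do not decide embeddability for PDs above $50\%$.

Section 2 treats one rating class and Section 3 several. Section 4 turns to risk charges. Two technical lemmas are proved in the Appendix.

## 2 The Generator of a Homogeneous Portfolio

**Preliminaries and standing convention.** We write $\Phi$ and $\varphi$ for the standard normal distribution function and density. A *generator* is a square matrix with non-negative off-diagonal entries and zero row sums.

An obligor with PD $p\in(0,1)$ and correlation $\rho\in(0,1)$ survives the year if $\sqrt\rho\,X+\sqrt{1-\rho}\,\varepsilon>\Phi^{-1}(p)$. The common factor $X$ and the obligors' own factors $\varepsilon$ are independent standard normals. Given $X=x$, obligors survive independently, with probability
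$$
v(x)=\Phi(a+bx),\qquad a=\frac{\Phi^{-1}(1-p)}{\sqrt{1-\rho}},\qquad b=\sqrt{\frac{\rho}{1-\rho}}. \tag{2.1}
$$
The map $(p,\rho)\mapsto(a,b)$ is a bijection onto $\mathbb R\times(0,\infty)$. The condition $p\le1/2$ reads $a\ge0$, and $\rho\le1/2$ reads $b\le1$.

In a *default-only portfolio*, each obligor $k\in\{1,\dots,n\}$ has a fixed function $v_k$ of the form (2.1), and the state is the set of survivors. Its TPM is
$$
\mathbf P(A,B)=\mathbb E\Big[\prod_{k\in B}v_k(X)\prod_{k\in A\setminus B}\big(1-v_k(X)\big)\Big]\quad\text{for }B\subseteq A,
$$
and $\mathbf P(A,B)=0$ otherwise. The portfolio is *homogeneous* if all $v_k$ coincide.

Put $S_C=\mathbb E\prod_{k\in C}v_k(X)$ and $e_C(A)=\mathbb 1_{\{C\subseteq A\}}$. The $e_C$ form a basis of the functions on the state space, and $\mathbf Pe_C=S_Ce_C$. Define the matrix $\mathbf L$ by
$$
\mathbf Le_C=(\log S_C)\,e_C .
$$
The following is a matrix version of a known uniqueness statement, compare [FGS24, Lemma 2.12].

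**Lemma 2.1.** *The only possible generator of $\mathbf P$ is $\mathbf L$. If $\mathbf L$ is a generator, then the survivors in any sub-portfolio form a CTMC whose generator is the matrix $\mathbf L$ of that sub-portfolio.*

*Proof.* Let $\mathbf P=e^{\mathbf Q}$ with $\mathbf Q$ a generator. For large $c$ we have $\mathbf P\ge e^{-c}(\mathbf Q+c\mathbf I)\geq0$ entrywise. Hence $\mathbf Q(A,B)=0$ unless $B\subseteq A$, so $\mathbf Q$ is triangular and has real eigenvalues. Both $\mathbf Q$ and $\mathbf L$ are therefore the principal logarithm of $\mathbf P$.

For a sub-portfolio $D$, the functions of $A\cap D$ are spanned by the $e_C$ with $C\subseteq D$. On these, $e^{t\mathbf L}$ acts by multiplication by $S_C^t$, which gives the second claim. ∎

The difficulty is the sign of the entries of $\mathbf L$. They are alternating sums of logarithms of Gaussian orthant probabilities in up to $n$ dimensions.

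### 2.1 The law of the cumulative hazard

Set
$$
Y_{a,b}=-\log\Phi(a+bX).
$$
A function is *completely monotone* if its $j$-th derivative has the sign of $(-1)^j$ for all $j\ge0$, zero being allowed. A function $f$ on $(0,\infty)$ is *hyperbolically completely monotone* (HCM) if, for each $\xi>0$, the product $f(\xi s)f(\xi/s)$ is completely monotone as a function of $s+1/s$. We use two classical results.

**Theorem 2.2.** *Let $Y>0$ have density $f$.*

*(i) (Goldie–Steutel, see [Sat99, Section 51].) If $f$ is completely monotone, the law of $Y$ is a mixture of exponential laws and is infinitely divisible.*

*(ii) (Bondesson [Bon92, Theorem 5.1.2].) If $f$ is HCM, there are $\delta\ge0$ and a measure $U$ on $(0,\infty)$ such that*
$$
-\log\mathbb Ee^{-sY}=\delta s+\int\log(1+s/r)\,U(dr),\qquad s\ge0. \tag{2.2}
$$
*Such a law is called a generalized gamma convolution, and it is infinitely divisible.*

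For $x>0$ define
$$
\zeta(x)=-\Phi^{-1}(e^{-x}),\qquad \chi(x)=-\log\zeta'(x)=x-\tfrac12\zeta(x)^2-\log\sqrt{2\pi}. \tag{2.3}
$$
Then $\mathbb P(Y_{a,b}\le x)=\Phi\big((\zeta(x)+a)/b\big)$. We have $\zeta(x)\sim-\sqrt{2\log(1/x)}$ at $0$ and $\zeta(x)\sim\sqrt{2x}$ at infinity. Consequently
$$
\mathbb P(Y_{a,b}\le x)=x^{1/b^2+o(1)}\ \ (x\downarrow0),\qquad \mathbb P(Y_{a,b}>x)=e^{-x/b^2+o(x)}\ \ (x\to\infty). \tag{2.4}
$$

The main new ingredient is a property of the normal quantile function. Write
$$
K(x,r)=\frac1{1+r}-\frac1{x+r}.
$$

**Lemma 2.3.** *There are an increasing function $w:(0,\infty)\to(0,\infty)$ with $w(0+)=0$, and a decreasing function $\theta:(0,\infty)\to(\pi/2,\pi)$ with $\theta(0+)=\pi$, such that for all $x>0$*
$$
\zeta(x)=\zeta(1)+\frac1\pi\int_0^\infty K(x,r)w(r)\,dr,\qquad 
\chi(x)=\chi(1)+\frac1\pi\int_0^\infty K(x,r)\theta(r)\,dr .
$$
*Both integrals converge absolutely.*

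The proof continues $\zeta$ into the complex plane and is given in Appendix A.1. We first draw the consequence.

**Theorem 2.4.** *Let $a\ge0$ and $b>0$. The density of $Y_{a,b}$ is completely monotone if $b\ge1$, and HCM if $b\le1$. In particular, $Y_{a,b}$ is infinitely divisible.*

*Proof.* The density is $f=b^{-1}\varphi\big((\zeta+a)/b\big)e^{-\chi}$. Put $\kappa=b^{-2}-1$. Eliminating $\zeta^2$ through (2.3) gives
$$
-\log f(x)=\text{const}+\frac{x}{b^2}+\frac{a}{b^2}\,\zeta(x)-\kappa\,\chi(x).
$$
By Lemma 2.3,
$$
f(x)=C\exp\Big\{-\frac x{b^2}-\int_0^\infty K(x,r)\eta(r)\,dr\Big\},\qquad 
\eta=\frac1\pi\Big(\frac a{b^2}\,w-\kappa\,\theta\Big).
$$
We use the standard fact that $e^{-\psi}$ is completely monotone whenever $\psi'$ is.

If $b\ge1$, then $\kappa\le0$ and $\eta\ge0$. Thus $-(\log f)'(x)=b^{-2}+\int_0^\infty(x+r)^{-2}\eta(r)\,dr$ is completely monotone, and so is $f$.

If $b\le1$, then $\kappa\ge0$, so $\eta$ is non-decreasing with $\eta(0+)=-\kappa$. Since $\int_r^\infty K(x,r')\,dr'=\log\frac{x+r}{1+r}$, Fubini's theorem yields
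$$
f(x)=Cx^\kappa\exp\Big\{-\frac x{b^2}-\int_{(0,\infty)}\log\frac{x+r}{1+r}\,d\eta(r)\Big\}.
$$
With $y=s+1/s$ we obtain
$$
f(\xi s)f(\xi/s)=C^2\xi^{2\kappa}\exp\Big\{-\frac{\xi y}{b^2}-\int_{(0,\infty)}\log\frac{\xi^2+r^2+\xi ry}{(1+r)^2}\,d\eta(r)\Big\}.
$$
Minus the $y$-derivative of the exponent equals
$$
\frac{\xi}{b^2}+\int_{(0,\infty)}\frac{\xi r}{\xi^2+r^2+\xi ry}\,d\eta(r),
$$
which is completely monotone in $y$. Hence $f$ is HCM. Theorem 2.2 gives the last claim. ∎

### 2.2 The generator

For a homogeneous portfolio let
$$
S(s)=\mathbb E\,\Phi(a+bX)^s=\mathbb Ee^{-sY_{a,b}} .
$$
This is a one-dimensional integral, and $S(j)$ is the probability that $j$ given obligors survive the year.

**Theorem 2.5** (Embedding of the Gaussian model). *Consider a homogeneous default-only portfolio of any size $n$, with $0<p\le1/2$ and $0<\rho<1$.*

*(i) Its TPM has exactly one generator $\mathbf Q$. For $B\subseteq A$ with $|A|=m$ and $|A\setminus B|=k$,*
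$$
\mathbf Q(A,B)=\sum_{j=0}^k(-1)^j\binom kj\log S(m-k+j),\qquad 
e^{t\mathbf Q}(A,B)=\sum_{j=0}^k(-1)^j\binom kj S(m-k+j)^t. \tag{2.5}
$$
*These rates are strictly positive for $k\ge1$. All entries with $B\not\subseteq A$ vanish.*

*(ii) There is a driftless subordinator $(\Lambda_t)_{t\ge0}$, not depending on $n$, such that $\Lambda_1$ has the law of $Y_{a,b}$. The chain is obtained by letting each obligor default when $\Lambda$ reaches its own independent standard exponential threshold.*

*(iii) If also $\rho\le1/2$, there is a measure $U$ on $(0,\infty)$ of total mass $(1-\rho)/\rho$ such that*
$$
\mathbb Ee^{-s\Lambda_t}=\exp\Big\{-t\int\log(1+s/r)\,U(dr)\Big\}.
$$

*Proof.* By Theorem 2.4 there is a subordinator with $\mathbb Ee^{-s\Lambda_t}=S(s)^t$. It has no drift, because $Y_{a,b}$ takes arbitrarily small values. Hence
$$
-\log S(s)=\int(1-e^{-sx})\,\nu(dx)
$$
for a non-zero Lévy measure $\nu$ on $(0,\infty)$.

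We now use the construction of [MS09] described in (ii). The thresholds are memoryless and $\Lambda$ has stationary independent increments. The survivors therefore form a CTMC with transition matrices
$$
\mathbf P_t(A,B)=\mathbb E\big[e^{-(m-k)\Lambda_t}(1-e^{-\Lambda_t})^k\big].
$$
At $t=1$ this is $\mathbf P$. Expanding the $k$-th power and differentiating at $t=0$ gives (2.5). For $k\ge1$ the rate equals $\int e^{-(m-k)x}(1-e^{-x})^k\,\nu(dx)>0$. Uniqueness is Lemma 2.1.

If $\rho\le1/2$, then (2.2) holds with $\delta=0$. Divided by $\log s$, its right side tends to the total mass of $U$ as $s\to\infty$. This follows from Fatou's lemma if the mass is infinite, and otherwise from dominated convergence, since $\log(1+s/r)\le\log s+\log(1+1/r)$ for $s\geq1$. On the other hand, for $0<\epsilon<1$,
$$
e^{-1}\,\mathbb P(Y_{a,b}\le1/s)\le S(s)\le\mathbb P(Y_{a,b}\le s^{\epsilon-1})+e^{-s^\epsilon}.
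$$
By (2.4), $-\log S(s)\sim b^{-2}\log s$. The mass is therefore $b^{-2}=(1-\rho)/\rho$. ∎

**Remark 2.6** (CreditRisk+). In CreditRisk+, with default understood as at least one Poisson event, the conditional survival probability is $e^{-Y}$, where $Y$ is a sum of independent gamma variables. This is (2.2) with $\delta=0$ and $U$ finitely supported. Part (iii) says that, for $p,\rho\le1/2$, the Gaussian model has exactly this form once $U$ may be any finite measure. For $p=\rho=1/2$ we have $S(s)=1/(1+s)$, and one gamma factor suffices.

**Remark 2.7** (The lognormal limit). Take $b=\sigma/a$ and let $a\to\infty$. Then $Y_{a,b}/\Phi(-a)\to e^{-\sigma X}$ almost surely. Generalized gamma convolutions are closed under scaling and weak limits, so Theorem 2.4 contains the result of [Tho77] as the limit of vanishing PD.

**Remark 2.8** (The link function matters). The logit-normal model is a common substitute for (2.1), see [MFE15]. Its cumulative hazard $\log(1+e^{-a-bX})$ has a Gaussian upper tail. A non-degenerate infinitely divisible variable on $[0,\infty)$ dominates a multiple of a Poisson variable and cannot have such a tail. By Lemma 2.1, whose proof does not use the form of $v$, and [FGS24, Theorem 4.5], large logit-normal portfolios have no generator.

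## 3 Several Rating Classes

We now take ratings $\{1,\dots,h\}$, with $h$ the default state, and put $d=h-1$. Rating $i\le d$ has parameters $(p_i,\rho_i)\in(0,1)^2$ and survival function $v_i(x)=\Phi(a_i+b_ix)$. Write $\mathbf v=(v_1,\dots,v_d)^\intercal$ and
$$
\Gamma=\{\mathbf v(x):-\infty\le x\le\infty\}.
$$

Adding obligors to the book, or renaming them, should not change the dynamics of those already there. The next definition expresses this, as in [BMS13] and [Cra14].

**Definition 3.1** (Consistent family). A sequence of generators $\mathbf Q_n$ on $\{1,\dots,h\}^n$, $n\ge1$, is a *consistent family* if default is absorbing for each obligor and the following holds. From any initial state, any $m$ distinct coordinates of the $n$-th chain, listed in any order, form a CTMC with generator $\mathbf Q_m$.

Upgrades, downgrades and simultaneous moves of any number of obligors are all allowed. The obstruction comes from a rigidity property of $\Gamma$, proved in Appendix A.2.

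**Lemma 3.2.** *Let $d\ge2$ and let the pairs $(p_i,\rho_i)$ be distinct. If a substochastic $d\times d$ matrix $\mathbf J$ satisfies $\mathbf J\Gamma\subseteq\Gamma$, then $\mathbf J=\mathbf I$ or $\mathbf J=\mathbf 0$.*

**Theorem 3.3** (No consistent generators). *Let $d\ge2$ and let the pairs $(p_i,\rho_i)$, $i\le d$, be distinct. There is no consistent family such that, for all $n$ and all initial ratings $i_1,\dots,i_n\le d$,*
$$
\mathbb P(\text{all $n$ obligors survive to time }1)=\mathbb E\prod_{k=1}^nv_{i_k}(X). \tag{3.1}
$$

*Proof.* Suppose such a family exists.

*Step 1: random matrices.* We use the de Finetti representation of [Cra14, Theorem 1.1]. It states that one step of an exchangeable, consistent chain is performed by drawing a random stochastic matrix and moving all coordinates independently according to it. Thus $e^{t\mathbf Q_n}$ is the expected $n$-th Kronecker power of a random stochastic matrix whose law does not depend on $n$. Default is absorbing, so we only keep its substochastic $d\times d$ block $\mathbf R_t$.

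Moments determine laws on compact sets. Hence the law of $\mathbf R_t$ is weakly continuous in $t$, and $\mathbf R_{s+t}$ is distributed as the product of independent copies of $\mathbf R_s$ and $\mathbf R_t$. For the same reason, (3.1) says that $\mathbf R_1\mathbf 1$ has the law of $\mathbf v(X)$, whose support is $\Gamma$. In the maximum row sum norm,
$$
\mathbb E\|\mathbf R_t-\mathbf I\|\le2\sum_{i\le d}\big(1-(e^{t\mathbf Q_1})_{ii}\big)\le Ct. \tag{3.2}
$$

*Step 2: short times.* Let $t_k\downarrow0$, let $\mathbf J_k$ lie in the support of $\mathbf R_{t_k}$, and suppose $\mathbf J_k\to\mathbf J$. Fix $\mathbf y\in\Gamma$. By weak continuity there are points $\mathbf y_k\to\mathbf y$ with $\mathbf y_k$ in the support of $\mathbf R_{1-t_k}\mathbf 1$. By the product property $\mathbf J_k\mathbf y_k\in\Gamma$, so $\mathbf J\mathbf y\in\Gamma$. Lemma 3.2 gives $\mathbf J\in\{\mathbf I,\mathbf 0\}$.

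By compactness there are therefore $\delta_N\to0$ such that, almost surely, $\mathbf R_{1/N}$ lies within $\delta_N$ of $\mathbf I$ or of $\mathbf 0$.

*Step 3: the variance vanishes.* Let $q_N=\mathbb P(\|\mathbf R_{1/N}\|\le\delta_N)$. Writing $\mathbf R_1$ as a product of $N$ independent factors of norm at most one, we find
$$
1-(1-q_N)^N\le\mathbb P(\|\mathbf R_1\|\le\delta_N)=\mathbb P\big(\max_iv_i(X)\le\delta_N\big)\longrightarrow0 .
$$
So $Nq_N\to0$. Together with (3.2),
$$
N\,\mathbb E\|\mathbf R_{1/N}-\mathbf I\|^2\le C\delta_N+4Nq_N\longrightarrow0 .
$$
Hence all covariances between entries of $\mathbf R_{1/N}$ are $o(1/N)$. In other words, $\mathbb E[\mathbf R_{1/N}^{\otimes2}]$ and $(\mathbb E\mathbf R_{1/N})^{\otimes2}$ differ by $o(1/N)$. Both are substochastic, so their $N$-th powers differ by $o(1)$.

These powers are $\mathbb E[\mathbf R_1^{\otimes2}]$ and $(\mathbb E\mathbf R_1)^{\otimes2}$, which must then be equal. Thus $\mathbf R_1$ is deterministic. This contradicts the fact that $\mathbf R_1\mathbf 1$ has the law of $\mathbf v(X)$. ∎

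**Corollary 3.4.** *For any two distinct pairs $(p_1,\rho_1)$ and $(p_2,\rho_2)$ there is $n_0$ such that no default-only portfolio containing $n_0$ obligors of each type has a generator.*

*Proof.* Otherwise, by Lemma 2.1, every portfolio made of these two types has a generator. Started from a set $A$, its chain keeps all of $C\subseteq A$ alive up to time $t$ with probability $S_C^t$. These probabilities determine the transition law and depend only on the types present in $C$. The generators thus form a consistent family with $d=2$ and no migrations, and (3.1) holds. This contradicts Theorem 3.3. ∎

## 4 Consequences for Risk Charges

### 4.1 Short horizons

In the setting of Theorem 2.5, the fraction of obligors in default at time $t$ converges, as $n\to\infty$, to $Z_t=1-e^{-\Lambda_t}$. Its mean is $p_t=1-(1-p)^t$, the PD obtained from the single-obligor generator. A natural shortcut is to insert $p_t$ into the Gaussian model and keep $\rho$. Let $\widetilde Z_t$ be the large-portfolio default fraction obtained that way.

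**Proposition 4.1.** *Let $0<p\le1/2$, $0<\rho<1$ and $0<y<1$. There are constants $c,C>0$ such that, as $t\downarrow0$,*
$$
ct\le\mathbb P(Z_t>y)\le Ct,\qquad\text{whereas}\qquad\mathbb P(\widetilde Z_t>y)=t^{1/\rho+o(1)} .
$$

*Proof.* The upper bound is Markov's inequality. A subordinator with bounded jumps has all exponential moments, so (2.4) shows that $\nu$ has unbounded support. Jumps larger than $-\log(1-y)$ therefore occur at a positive rate, which gives the lower bound. Finally,
$$
\mathbb P(\widetilde Z_t>y)=\Phi\Big(\frac{\Phi^{-1}(p_t)-\sqrt{1-\rho}\,\Phi^{-1}(y)}{\sqrt\rho}\Big),
$$
and $\Phi^{-1}(p_t)\sim-\sqrt{2\log(1/t)}$. ∎

For $0.12\le\rho\le0.24$ the exponent $1/\rho$ exceeds four. The shortcut thus has the right PD at every horizon. At short horizons, however, it understates the tail by an unbounded factor, relative to the only CTMC on survivor sets that has the same annual TPM.

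### 4.2 Mixed portfolios

By Section 3, a model for large mixed portfolios cannot have both the consistent Markov property and the exact Gaussian default law. Theorem 2.4 lets us keep either one.

**Proposition 4.2.** *Consider default-only portfolios with classes $(p_i,\rho_i)\in(0,1)^2$, $i\le d$.*

*(i) If all $p_i\le1/2$, there is a consistent family under which each class has exactly its Gaussian one-year default law. For any non-negative class exposures, the large-portfolio one-year loss has the same mean as in the Gaussian model. Its Expected Shortfall at any level is no larger.*

*(ii) For any $p_i$, there are a subordinator $\Lambda$ and laws $F_1,\dots,F_d$ on $(0,\infty)$ with the following property. Give each obligor of class $i$ an independent speed $W\sim F_i$, and let it default when $W\Lambda_t$ reaches an independent standard exponential threshold. Then the joint one-year default law of every portfolio is exactly the Gaussian one. Given the speeds, the survivors form a CTMC.*

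*Proof.* (i) We couple the classes through the complete dependence construction of [CT04, Chapter 5]. Let $\nu_i$ be the Lévy measure of class $i$ from Theorem 2.5, and let $\Pi$ be a unit-rate Poisson process on $(0,\infty)^2$. Set
$$
\Lambda^i_t=\sum_{(s,y)\in\Pi,\ s\le t}\inf\{x>0:\nu_i((x,\infty))\le y\}.
$$
The vector $(\Lambda^1,\dots,\Lambda^d)$ has stationary independent increments, and $\Lambda^i$ is the subordinator of class $i$. Independent exponential thresholds then give a consistent family with the required law in each class. In the Gaussian model the class losses $1-v_i(X)$ are comonotone. The last claim follows because Expected Shortfall is subadditive, and additive for comonotone losses [MFE15].

(ii) Choose $b_0\ge\max_ib_i$ and $a_0\ge0$ with $a_0/b_0\ge\max_ia_i/b_i$. Let $\Lambda$ be the subordinator for $(a_0,b_0)$, and define the standard normal $X$ by $\Lambda_1=-\log\Phi(a_0+b_0X)$.

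Put $b_i'=b_0/b_i\ge1$ and $a_i'=a_0-a_ib_i'\ge0$. By Theorems 2.4 and 2.2(i), the law of $Y_{a_i',b_i'}$ is a mixture of exponential laws. Let $F_i$ be the mixing law of the rate. For $x=-\log\Phi(a_0+b_0y)$,
$$
\int e^{-xs}F_i(ds)=\mathbb P(Y_{a_i',b_i'}>x)=\Phi\Big(\frac{a_0+b_0y-a_i'}{b_i'}\Big)=v_i(y).
$$
Given $X$, the obligors therefore survive the year independently with probabilities $v_i(X)$. The Markov property given the speeds follows as in Theorem 2.5. ∎

Unobserved speeds also appear in the mixture models of [FS08] for a single obligor. In (ii) they restore the exact portfolio law, at the price that individual default times need not be exponential.

## 5 Conclusions and future research

For one class with PD at most $1/2$, the annual Gaussian default model is the snapshot of a unique CTMC, and (2.5) gives its law at every horizon. With finitely many distinct ratings, at least two, no consistent CTMC has the Gaussian default law at all portfolio sizes. This is a property of the factor model, so a better estimate of the single-obligor generator cannot remove it.

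Three questions remain open. The first is whether $Y_{a,b}$ is infinitely divisible for $a<0$. The second is the size of $n_0$ in Corollary 3.4, for which our argument gives no bound. The third is how closely a consistent family with a prescribed single-obligor generator, such as the estimate of [SdR17], can approximate the Gaussian law.

## A Proofs

### A.1 Proof of Lemma 2.3

On the real line, $\zeta$ is the inverse of $z\mapsto-\log\Phi(-z)$. We invert this function over the whole upper half-plane $\mathbb H$ and then study the boundary values of the inverse.

Write $z=u+iw$. The Mills ratio
$$
M(z)=\frac{\Phi(-z)}{\varphi(z)}=\int_0^\infty e^{-zt-t^2/2}\,dt
$$
is entire, is positive on $\mathbb R$, and satisfies $M'=zM-1$. Integrating along a vertical segment gives
$$
\Phi(-z)=\Phi(-u)-i\varphi(u)\int_0^we^{t^2/2-iut}\,dt. \tag{A.1}
$$

*Step 1: $\operatorname{Im}M<0$ on $\mathcal D=\{w>0,\ uw\ge-\pi\}$.* For $u\ge0$,
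$$
\operatorname{Im}M(z)=-\int_0^\infty e^{-ut-t^2/2}\sin(wt)\,dt<0,
$$
because the weight is positive and strictly decreasing. For $u<0$, dividing (A.1) by $\varphi(z)$ gives
$$
e^{w^2/2}\operatorname{Im}M(z)=M(u)\sin(uw)-\int_0^we^{(w-s)^2/2}\cos(us)\,ds .
$$
The first term is non-positive on $\mathcal D$. Integrating by parts, the integral equals
$$
\frac{\sin(|u|w)}{|u|}+\int_0^w(w-s)e^{(w-s)^2/2}\,\frac{\sin(|u|s)}{|u|}\,ds ,
$$
which is positive since $|u|w\le\pi$.

Using the principal logarithm, we can now define analytic functions on a neighbourhood of $\mathcal D\cup\mathbb R$ by
$$
\ell(z)=-\operatorname{Log}M(z),\qquad G(z)=\tfrac12z^2+\log\sqrt{2\pi}+\ell(z).
$$
They satisfy $e^{-G(z)}=\Phi(-z)$ and $G'=1/M$. On $\mathcal D$ we have
$$
0<\operatorname{Im}\ell<\pi,\qquad\operatorname{Im}G=uw+\operatorname{Im}\ell,\qquad\partial_u\operatorname{Im}G=\operatorname{Im}G'>0. \tag{A.2}
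$$

*Step 2: level curves.* Fix $c\ge0$ and $w>0$. By (A.2), $\operatorname{Im}G$ is negative at $u=-\pi/w$ and increases strictly to $+\infty$ with $u$. So there is exactly one $u=u_c(w)>-\pi/w$ with $\operatorname{Im}G=c$, and
$$
c-\pi<w\,u_c(w)<c .
$$
By the implicit function theorem these points form a smooth curve $\gamma_c$ in the interior of $\mathcal D$, parametrized by $w\in(0,\infty)$. Along it $u_c'=-\operatorname{Re}G'/\operatorname{Im}G'$, and therefore
$$
\frac d{dw}\operatorname{Re}G=-\frac{|G'|^2}{\operatorname{Im}G'}<0. \tag{A.3}
$$

*Step 3: the curve $\gamma_0$.* On $\gamma_0$ put $\theta=-uw=\operatorname{Im}\ell\in(0,\pi)$. Here $\Phi(-z)$ is real, so (A.1) gives
$$
F(w,\theta):=\int_0^1e^{w^2s^2/2}\cos(\theta s)\,ds=0 .
$$
This forces $\theta>\pi/2$. Clearly $\partial_\theta F<0$. With $s_0=\pi/(2\theta)$, and using $F=0$,
$$
\partial_wF=w\int_0^1(s^2-s_0^2)\,e^{w^2s^2/2}\cos(\theta s)\,ds<0,
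$$
because $s^2-s_0^2$ and $\cos(\theta s)$ have opposite signs. Hence $\theta$ is a strictly decreasing function of $w$. Its limit as $w\downarrow0$ solves $\int_0^1\cos(\theta s)\,ds=0$, and so equals $\pi$.

*Step 4: the ends of the curves.* Recall that $\operatorname{Re}G=-\log|\Phi(-z)|$. As $w\to\infty$ on $\gamma_c$, we have $u\to0$. For large $w$, then, $\cos(u(w-t))\ge1/2$ on $w-1\le t\le w$, and
$$
\Big|\int_0^we^{t^2/2-iut}dt\Big|\ge\int_0^we^{t^2/2}\cos\big(u(w-t)\big)\,dt\ge\tfrac14e^{(w-1/2)^2/2}-we^{(w-1)^2/2}\longrightarrow\infty .
$$
By (A.1), $\operatorname{Re}G\to-\infty$.

As $w\downarrow0$, (A.1) shows that $\Phi(-z)-\Phi(-u)\to0$ uniformly in $u$. On $\gamma_0$ we have $u=-\theta/w\to-\infty$, so $\operatorname{Re}G\to0$.

Now let $c>0$ and $w\downarrow0$. Then $u_c(w)$ has no finite limit point, since $G$ is real on $\mathbb R$. Nor can it tend to $-\infty$ along a sequence. That would give $e^{-G}\to1$ and hence $c\in2\pi\mathbb Z$, whereas $u<0$ implies $c<\pi$ by (A.2). Thus $u_c(w)\to+\infty$ and $\operatorname{Re}G\to+\infty$.

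*Step 5: inversion.* By (A.3) and Step 4, $G$ maps $\gamma_c$ bijectively onto $\mathbb R+ic$ for each $c>0$, and $\gamma_0$ onto $(-\infty,0)$. So $G$ is an analytic bijection from the open set $\Omega=\{z\in\mathcal D:\operatorname{Im}G>0\}$ onto $\mathbb H$.

At each $z_0\in\gamma_0\cup\mathbb R$, the function $G$ has a local analytic inverse, and this inverse sends nearby points of $\mathbb H$ into $\Omega$. For $z_0\in\gamma_0$ the reason is that $z_0$ is interior to $\mathcal D$. For $z_0\in\mathbb R$ it is that $G$ is real with positive derivative on $\mathbb R$, and $\mathcal D$ contains a small upper half-disc around $z_0$.

Therefore $G^{-1}:\mathbb H\to\Omega$ extends continuously to $\mathbb R\setminus\{0\}$. On $(0,\infty)$ we have $G^{-1}=\zeta$ and $\ell\circ G^{-1}=\chi$, and we keep these names for the extensions. Both have positive imaginary part on $\mathbb H$. For $r>0$ define
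$$
w(r)=\operatorname{Im}\zeta(-r),\qquad\theta(r)=\operatorname{Im}\chi(-r).
$$
These are the values of $w$ and $\theta$ at the point of $\gamma_0$ where $G=-r$. By (A.3) and Step 4, $w(r)$ increases from $0$ to $\infty$. By Step 3, $\theta(r)$ decreases from $\pi$ and stays above $\pi/2$.

*Step 6: the integral formulas.* We apply Nevanlinna's theorem [Don74, Chapter II]. An analytic function $g$ on $\mathbb H$ with $\operatorname{Im}g\ge0$ has the form
$$
g(x)=\alpha+\beta x+\int\Big(\frac1{t-x}-\frac t{1+t^2}\Big)\sigma(dt),
$$
where $\alpha\in\mathbb R$, $\beta\ge0$, and $\sigma$ is a measure with $\int(1+t^2)^{-1}\sigma(dt)<\infty$. Moreover, $\sigma(dt)=\pi^{-1}\operatorname{Im}g(t)\,dt$ on every open interval to which $g$ extends continuously.

For $g=\zeta$ and $g=\chi$ the measure vanishes on $(0,\infty)$, so the formula also holds for real $x>0$. Dominated convergence gives
$$
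\beta=\lim_{x\to\infty}g(x)/x,\qquad\sigma(\{0\})=-\lim_{x\downarrow0}xg(x).
$$
Both limits are zero, by (2.3) and the asymptotics of $\zeta$ stated after it. Subtracting $g(1)$ and substituting $t=-r$ gives the two formulas. ∎

### A.2 Proof of Lemma 3.2

Relabel the ratings by increasing $b_i$ and, for equal $b_i$, by decreasing $a_i$. Then $v_j(x)/v_i(x)\to0$ as $x\to-\infty$ whenever $i<j$.

Suppose $\mathbf J\ne\mathbf 0$. For real $x$, the vector $\mathbf J\mathbf v(x)$ is non-zero and all its entries are below one. Hence
$$
\mathbf J\mathbf v(x)=\mathbf v(T(x)) \tag{A.4}
$$
for some real $T(x)$. In particular, no row of $\mathbf J$ vanishes.

*The limit $x\to-\infty$.* Let $i^*$ be the smallest $j$ with $J_{ij}>0$. Row $i$ of (A.4) reads
$$
\Phi(a_i+b_iT(x))=(J_{ii^*}+o(1))\,\Phi(a_{i^*}+b_{i^*}x).
$$
We have $(\log\Phi)'(y)\sim|y|$ as $y\to-\infty$. By the mean value theorem, $\Phi(y')=(c+o(1))\Phi(y)$ with $c>0$ then implies $y'=y+(\log c+o(1))/|y|$. Thus
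$$
T(x)=\frac{b_{i^*}}{b_i}\,x+\frac{a_{i^*}-a_i}{b_i}+\frac{\log J_{ii^*}+o(1)}{b_ib_{i^*}|x|}.
$$
The left side does not depend on $i$, so none of the three coefficients does.

Choosing $i$ with $b_i$ largest, and then smallest, shows that the first coefficient is $1$. Choosing $i$ with $a_i$ largest, and then smallest, shows that the second is $0$. The pairs $(a_i,b_i)$ are distinct, so $i^*=i$. Hence $\mathbf J$ is upper triangular with positive diagonal, and $b_i^{-2}\log J_{ii}$ does not depend on $i$. If $J_{dd}=1$, every diagonal entry is one and $\mathbf J=\mathbf I$.

*The limit $x\to+\infty$.* It remains to exclude $0<J_{dd}<1$. Put $\epsilon=1-v_d(x)$. The last row of (A.4) gives $T(x)=v_d^{-1}\big(J_{dd}(1-\epsilon)\big)$, which is a smooth function of $\epsilon$ near $0$. The same is then true of $v_1(T(x))$. Expanding it in the first row of (A.4), we obtain a constant $\alpha$ with
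$$
\sum_{j<d}J_{1j}\big(1-v_j(x)\big)=\alpha\epsilon+O(\epsilon^2). \tag{A.5}
$$
The sum has a positive term, since $J_{11}>0$ and $d\ge2$. Each $j<d$ is of one of two kinds.

- If $b_j<b_d$, then $(1-v_j(x))/\epsilon\to\infty$.
- If $b_j=b_d$, then $a_j>a_d$. In this case $(1-v_j(x))/\epsilon\to0$ and $(1-v_j(x))/\epsilon^2\to\infty$.

By (A.5), no index of the first kind has $J_{1j}>0$. The left side of (A.5) is then $o(\epsilon)$, so $\alpha=0$ and the left side is $O(\epsilon^2)$. This is impossible for a sum containing a positive term of the second kind. ∎
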